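\documentclass[prl,reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Stieltjes theory for the event rate and mean first-passage time of
non-stalling oscillators with reversible colored noise input}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how the event rate and the mean first-passage time of a
one-dimensional nonlinear oscillator depend on the noise correlation time
$\tau$. The velocity must have a positive lower bound, and the noise must be a
Markov process in detailed balance whose amplitude is fixed as $\tau$ varies.
The noise need not be weak, fast or slow. Each quantity then differs from its
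fast-noise limit by a one-signed superposition of the functions
$\tau^2/(\tau^2+s^2)$. Hence slower noise never raises the rate and never
shortens the mean passage time. For finite-state noise, detailed balance is
necessary for this law to hold for all such oscillators, and the slow-noise
series yields upper and lower bounds on the rate that converge geometrically
at every $\tau$. For oscillators that can stall, we deduce an explicit ceiling
on the rate at all timescales. The leaky integrate-and-fire neuron with
Ornstein-Uhlenbeck input of suprathreshold mean follows the law for the rate,
uniformly in $\tau$, up to an error that is exponentially small in the inverse
input variance.
\end{abstract}

\maketitle

Neurons, ring lasers and enzymes cycle at a pace set by a fluctuating
environment, and the fluctuations have a finite correlation time $\tau$. How
the mean pace depends on $\tau$ is an old question \cite{HJ}. Expansions exist
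for fast noise \cite{BS}, slow noise \cite{MP} and weak noise \cite{GTNE}, and
two-state noise can be solved exactly \cite{two}. For the leaky
integrate-and-fire (LIF) neuron with Gaussian input, van Vreeswijk and Farkhooi
\cite{VF} derived a Fredholm equation that holds at every $\tau$ and solved it
numerically. They found that both asymptotic regimes miss the physiological
range, and they proposed an extension to general oscillators and to Kubo's
switching noise \cite{Kubo}. An equation that is solved anew for each $\tau$
leaves the structural questions open. Which curves of rate against $\tau$ are
possible? When are they monotone? Do the expansions at the two ends constrain
the range between them?

In this letter, we answer these questions for one-dimensional oscillators that
never stall and whose noise obeys detailed balance. We show that the rate and
the mean first-passage time are given by Stieltjes transforms in $\tau^2$ of
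positive measures. The proof needs no propagator, so the form of the drift does
not matter. The fast and slow corrections are moments of one measure, which
turns them into bounds at all timescales. By comparison arguments we then reach
oscillators that can stall, including the model of Ref.~\cite{VF}. For these we
prove inequalities rather than an exact law.

We consider a state variable $x$ that satisfies
\begin{equation}
\frac{dx}{dt}=v\big(x,y(t/\tau)\big),\qquad x(0)=0, \label{system}
\end{equation}
where $v$ has period $1$ in $x$. An event is emitted whenever $x$ crosses an
integer. For an integrate-and-fire neuron the fractional part of $x$ is the
voltage, and the reset appears as a jump of $v$. The LIF neuron has
$v=I(y)-x$ on $[0,1)$, with time in units of the membrane time constant. A
refractory period is an extra arc on which $v$ is constant.

Throughout, $v$ is measurable, and the period is divided into finitely many
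fixed arcs on each of which $v(\cdot,y)$ is Lipschitz with constant $L(y)$. We
assume $|v|\le L(y)$ and $\av{L}<\infty$, where $\av{\cdot}$ is the average
over the stationary law $\pi$ of the noise. The oscillator is
\textit{non-stalling} if $v\ge c$ for a constant $c>0$.

The noise $y$ is a stationary ergodic Markov process with c\`adl\`ag paths in
a Polish space, and $e^{-tQ}$ is its semigroup on $L^2(\pi)$. It obeys
\textit{detailed balance}, or is reversible, if $Q$ is self-adjoint. Examples
are the Ornstein-Uhlenbeck process, telegraph noise, birth-death chains, and
any finite collection of independent such sources. We call $y$ a \textit{jump
noise} if it moves by a fixed transition kernel $P$ at the rings of a Poisson
clock of rate $\kappa$, so that $Q=\kappa(1-P)$ is bounded. This is Kubo's
model, and it includes all finite-state chains.

The event rate is $R(\tau)=\lim_{t\to\infty}\E x(t)/t$. The mean first-passage
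time $T(\tau)$ is the mean time to reach $x=1$ when $y(0)$ has law $\pi$. In
general $T\neq1/R$, because the noise at event times does not have law $\pi$.
Averaging the velocity gives the fast-noise values
\begin{equation}
T_f=\int_0^1\frac{dx}{\av{v(x,\cdot)}},\qquad R_f=1/T_f .
\end{equation}
Freezing the noise gives the period $t_0(y)=\int_0^1dx/v(x,y)$ and the
slow-noise values $T_s=\av{t_0}$ and $R_s=\av{1/t_0}$.

\begin{theorem}\label{main}
Let the oscillator be non-stalling and let the noise obey detailed balance.
There are positive measures $m$ and $m'$ on $(0,\infty)$, with masses
$\Delta=R_f-R_s$ and $T_s-T_f$, such that for all $\tau>0$
\begin{align}
R(\tau)&=R_f-\int\frac{\tau^2}{\tau^2+s^2}\,m(ds), \label{Rlaw}\\
T(\tau)&=T_f+\int\frac{\tau^2}{\tau^2+s^2}\,m'(ds). \label{Tlaw}
\end{align}
Thus $T$ is nondecreasing. The rate decreases strictly from $R_f$ to $R_s$,
unless $v$ is almost everywhere a function of $x$ times a function of $y$, in
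which case the rate is constant.
\end{theorem}

The generator of Eq.~\eqref{system} is $\mathcal L=v\,\partial_x-Q/\tau$. One
usually regards $Q$ as its dissipative part and $v\,\partial_x$ as a transport
term with no sign. We instead take the $x$-derivative of the solution as the
unknown. The velocity then becomes a positive operator, and the following
standard fact applies.

\begin{lemma}\label{posreal}
Let $S$ and $K$ be bounded operators on a real Hilbert space, with $S$
symmetric, $S\ge c>0$, and $(g,Kg)\ge0$ for all $g$. For each $f$ there is a
positive measure $\nu$ of mass $(f,S^{-1}f)$ such that, for all $\tau>0$,
\begin{equation}
\big(f,(S+K/\tau)^{-1}f\big)=\int_{[0,\infty)}\frac{\tau^2}{\tau^2+s^2}\,\nu(ds).
\end{equation}
\end{lemma}

\textit{Proof.} Complexify the space. For $\re\tau>0$ the numerical range of
$\tau S+K$ has real part at least $c\re\tau$. Hence
$\Phi(\tau)=(f,(\tau S+K)^{-1}f)$ is holomorphic there, with $\re\Phi\ge0$.
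Also $\tau\Phi(\tau)\to(f,S^{-1}f)$ as $\tau\to+\infty$. By Nevanlinna's
theorem \cite{Akh}, a function with these properties equals
$\int_{\mathbb R}\nu(ds)/(\tau+is)$, where $\nu$ is a positive measure whose
mass is this limit. For real $\tau$, $\Phi$ is real. Take the real part and
replace $s$ by $|s|$. \done

\textit{Proof of Theorem~\ref{main}.} Suppose first that $y$ is a jump noise
and $v$ is bounded. We use the inner product $(f,g)=\int_0^1\av{fg}\,dx$.

For the passage time, put $u(x,y)=\int_x^1g(x',y)\,dx'$ and $K'g=Qu$. Because
$Q$ is symmetric,
\begin{equation}
(g,K'g)=-\frac12\int_0^1\frac{d}{dx}\av{uQu}\,dx
=\frac12\av{uQu}\Big|_{x=0}\ge0 . \label{energy}
\end{equation}
Choose $g=(v+K'/\tau)^{-1}1$. Then $\mathcal Lu=-1$ and $u(1,\cdot)=0$, so
Dynkin's formula gives
\begin{equation}
T(\tau)=\av{u(0,\cdot)}=\big(1,(v+K'/\tau)^{-1}1\big). \label{Top}
\end{equation}

For the rate, let $\Pi$ subtract the average over $x$. On the range of $\Pi$,
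let $Jp$ be the periodic primitive of $p$ with zero $x$-average, and set
\begin{equation}
S=\Pi v\Pi,\qquad K=-QJ .
\end{equation}
The operator $J$ is antisymmetric and commutes with $Q$. Therefore $K$ is
antisymmetric, while $S\ge c$. Put $p=-(S+K/\tau)^{-1}\Pi v$ and
$\Psi=x+Jp$. Then $\mathcal L\Psi=v+vp+Kp/\tau$ is annihilated by $\Pi$, so it
is a function of $y$ alone. Its mean is $(1,v)+(\Pi v,p)$. Since $y$ is
stationary, Dynkin's formula gives
\begin{equation}
R(\tau)=(1,v)-\big(\Pi v,(S+K/\tau)^{-1}\Pi v\big). \label{Rop}
\end{equation}

Lemma~\ref{posreal}, applied to Eqs.~\eqref{Top} and \eqref{Rop}, gives
Eqs.~\eqref{Rlaw} and \eqref{Tlaw} up to the values of the constants. Parts
A--C of the Supplemental Material justify Dynkin's formula, remove the two
extra assumptions, and identify the limits $\tau\to0$ and $\tau\to\infty$.

It remains to decide when $\Delta=0$. By the Cauchy-Schwarz inequality,
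$1/t_0(y)$ is the minimum of $\int_0^1vg^2dx$ subject to $\int_0^1g\,dx=1$, and
the minimizer is proportional to $1/v(\cdot,y)$. The choice $g=R_f/\av v$ gives
$(g,vg)=R_f$. So $R_s=R_f$ exactly when $v/\av v$ does not depend on $x$. \done

Equation~\eqref{Rlaw} also limits how sharp the crossover can be. Let
$\Delta>0$. The kernel $w=\tau^2/(\tau^2+s^2)$ obeys
$\tau\,\partial_\tau w=2w(1-w)$. By Jensen's inequality, its average
$W=(R_f-R)/\Delta$ obeys $0<\tau W'\le2W(1-W)$. Hence $W/(1-W)$ increases and
$\tau^{-2}W/(1-W)$ does not. Taking the two limits, we find for every $\tau$
\begin{equation}
\frac{\Delta}{b}\,\tau^2\;\le\;\frac{R_f-R(\tau)}{R(\tau)-R_s}\;\le\;
\frac{a}{\Delta}\,\tau^2 , \label{odds}
\end{equation}
where
\begin{align}
a&=\lim_{\tau\to0}\tau^{-2}(R_f-R)=\int s^{-2}\,m(ds),\nonumber\\
b&=\lim_{\tau\to\infty}\tau^2(R-R_s)=\int s^2\,m(ds)
\end{align}
lie in $(0,\infty]$. Each asymptotic coefficient, when finite, thus bounds the
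whole curve from one side.

In \textit{the fast noise regime} the order of the correction depends on the
smoothness of $v$. The solvable case of telegraph noise \cite{two} shows this.
Let $y=\pm1$, with equal weights and $Qy=y$. After a change of the coordinate
$x$, any non-stalling oscillator has $1/v=\ell\,[1+r(x)y]$, with a constant
$\ell>0$ and $|r|<1$. The function $G(x)+yD(x)$ solves
$\mathcal L(G+yD)=1$ if
\begin{equation}
G'=\ell\,(1+rD/\tau),\qquad D'=\ell\,(r+D/\tau).
\end{equation}
With $D$ periodic we have $1/R=G(1)-G(0)$. In terms of the Fourier
coefficients $r_k$ of $r$, this reads
\begin{equation}
\frac1{R(\tau)}=\ell\,\Big[1-\sum_{k\in\mathbb Z}
\frac{|r_k|^2}{1+(2\pi k\tau/\ell)^2}\Big]. \label{telegraph}
\end{equation}
For smooth nonconstant $r$ the two corrections are of order $\tau^2$ and
$\tau^{-2}$, so they scale reciprocally. For the LIF neuron with
$I=\mu+\Sigma y$ and $0<\Sigma<\mu-1$, the function $r$ jumps at the reset by
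$j=\Sigma/[\mu(\mu-1)]$. Then $|r_k|^2=j^2/(2\pi k)^2+O(|k|^{-3})$, and
$1/R-T_f\sim j^2\tau/2$ as $\tau\to0$. Here $a=\infty$, and it is the reset
that breaks the reciprocity.

In \textit{the slow noise regime} all orders follow from quadratures. Define
\begin{equation}
g_0=\frac1{t_0v},\quad \Theta_n=\int_0^xg_n\,dx',\quad
g_{n+1}=\frac{Q\Theta_n-k_n(y)}{v}, \label{recursion}
\end{equation}
where $k_n(y)$ is fixed by $\int_0^1g_{n+1}\,dx=0$. Put $M_0=\Delta$ and
$M_n=(g_n,vg_n)$ for $n\ge1$. Let $[N'/N]$ denote the Pad\'e approximants of
$\sum_nM_n(-z)^n$, evaluated at $z=\tau^{-2}$.

\begin{theorem}\label{pade}
Let $v$ be bounded and non-stalling, let $y$ be a jump noise in detailed
balance, and put $s_*=\|Q\|/(2\pi c)$. Then
$R=R_s+M_1\tau^{-2}-M_2\tau^{-4}+\cdots$ for $\tau>s_*$. For every $\tau>0$ and
$N\ge1$,
\begin{equation}
R_f-[N/N]\;\le\;R(\tau)\;\le\;R_f-[N-1/N],
\end{equation}
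and each bound differs from $R(\tau)$ by at most
\begin{equation}
4\Delta\,\varrho^{2N},\qquad
\varrho=\frac{\sqrt{\tau^2+s_*^2}-\tau}{\sqrt{\tau^2+s_*^2}+\tau}<1 .
\end{equation}
\end{theorem}

\textit{Proof.} The operator $B=S^{-1/2}KS^{-1/2}$ is antisymmetric, and
$\|B\|\le s_*$ because $\|J\|=1/(2\pi)$. With $f=S^{-1/2}\Pi v$, the last term
of Eq.~\eqref{Rop} is $(f,(1+B^*B/\tau^2)^{-1}f)$. So $m$ is the spectral
measure of $|B|$ in $f$, with the atom at $0$ removed. For any $\phi$ we have
$S^{-1}\Pi\phi=(\phi-k(y))/v$, where $k$ makes the $x$-average vanish. It
follows that $S^{-1}\Pi v=1-g_0$ and that $B^nf=\pm S^{1/2}g_n$ for $n\ge1$.
Hence $\int s^{2n}\,m(ds)=M_n$ for all $n\ge0$, which gives the series.

The rest is the classical theory of Stieltjes series \cite{BGM}. Write
$\lambda=s^2$, so that $R_f-R=\int dm/(1+z\lambda)$. The $N$-point Gauss rule
for this integral is $[N-1/N]$; it is exact if $m$ is carried by at most $N$
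points. Let $q$ be a real polynomial of degree at most $N$ with $q(-1/z)=1$.
The rule integrates the polynomial $(1-q^2)/(1+z\lambda)$ exactly. Its error is
therefore at most $\int q^2dm/(1+z\lambda)$, with equality if $q$ vanishes at
the nodes. In particular the error is nonnegative. The rescaled Chebyshev
polynomial has $|q|\le2\varrho^N$ on $[0,s_*^2]$, which gives the error bound.

For $[N/N]$, write $R_f-R=\Delta-\int z\lambda\,dm/(1+z\lambda)$ and apply the
same argument to $\lambda\,dm$, using $z\lambda/(1+z\lambda)\le1$. \done

For Kubo's model in detailed balance, the slow-noise series thus determines
the rate at all timescales, including those at which the series diverges.

We next show that Theorem~\ref{main} is sharp in two senses.

\begin{theorem}\label{sharp}
(i) If a jump noise violates detailed balance, there is a non-stalling
oscillator, smooth in $x$, with $R(\tau)>R_f$ for some $\tau$.

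(ii) For any probability measure $\hat m$ on $(0,\infty)$, the function
$\int\tau^2(\tau^2+s^2)^{-1}\hat m(ds)$ is a uniform limit of curves
$(R_f-R)/\Delta$ of smooth non-stalling oscillators with telegraph noise.
\end{theorem}

\textit{Proof.} (i) Since $Q\neq Q^*$, there is a bounded complex function
$\phi(y)$ with $\av\phi=0$ and $\im\av{\bar\phi Q\phi}>0$. Put
$\psi=\phi+iQ\phi/(2\pi\tau)$ and $v=1+\epsilon\re(\psi e^{2\pi ix})$. Then
$\av v=1$, so $R_f=1$.

On the Fourier mode $k\neq0$, the operator $1+K/\tau$ acts as
$1+iQ/(2\pi k\tau)$. The spectrum of $Q=\kappa(1-P)$ meets the imaginary axis
only at $0$, so these operators are invertible. They tend to $1$ as
$|k|\to\infty$, so their inverses are uniformly bounded. Hence $S+K/\tau$ is
invertible for small $\epsilon$. The derivation of Eq.~\eqref{Rop} needs
nothing more, and it gives
\begin{equation}
R=1-\frac{\epsilon^2}{2}\Big[\av{|\phi|^2}
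-\frac{\im\av{\bar\phi Q\phi}}{2\pi\tau}\Big]+O(\epsilon^3).
\end{equation}
Choose $\tau$ so small that the bracket is negative, and then $\epsilon$ small.

(ii) The kernel is bounded and Lipschitz in $\log s$, uniformly in $\tau$.
Taking $\ell$ large, we may therefore assume that $\hat m$ has finitely many
atoms, with weights $\omega_i$, at points $\ell/(2\pi k_i)$ with distinct
positive integers $k_i$. Insert
$r=\epsilon\sum_i\sqrt{\omega_i}\cos(2\pi k_ix)$ in Eq.~\eqref{telegraph} and
let $\epsilon\to0$. \done

We turn to \textit{oscillators that can stall}. Equation~\eqref{Rlaw} then fails
in general: a neuron with subthreshold mean input can fire although its
averaged dynamics is silent. Still, Theorem~\ref{main} controls such systems
by comparison. We allow $v$ to have either sign, and we allow the voltage $V$ of
an integrate-and-fire neuron to fall below the reset value $0$. Let $N(t)$ be
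the spike count and $V(0)=0$. Below, $R$ denotes any limit point of
$\E N(t)/t$, or of $\E x(t)/t$ for a phase oscillator.

\begin{theorem}\label{stall}
Let the noise obey detailed balance, and let $\tau>0$.

(i) With $v_+=\max(v,0)$ and $T_+=\int_0^1dx/\av{v_+}\le\infty$,
\begin{equation}
R(\tau)\le1/T_+,\qquad T(\tau)\ge T_+ . \label{ceiling}
\end{equation}

(ii) Consider the LIF neuron $dV/dt=I(y(t/\tau))-V$. For $0<\delta\le1$, let
$R^\delta$ be the rate for the current $I_\delta=\max(I,1+\delta)$, and put
$\eta=\av{I_\delta-I}$. Then $R^\delta$ obeys Eq.~\eqref{Rlaw}, and
\begin{equation}
0\le R^\delta(\tau)-R(\tau)\le2\sqrt{\eta R^\delta(\tau)/\delta}. \label{robust}
\end{equation}
\end{theorem}

\textit{Proof.} Let $Z=N+\max(V,0)$ for a neuron and $Z=x$ for a phase
oscillator. Then $Z$ is absolutely continuous, with $dZ/dt\le v_+(Z,y)$ almost
everywhere. By the comparison principle (Part B), $Z$ stays below the solution
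of Eq.~\eqref{system} for any non-stalling velocity that is at least $v_+$. For
(i), apply Theorem~\ref{main} to $v_++\delta$ and let $\delta\downarrow0$. For
the first inequality in (ii), use the velocity $I_\delta-x$. The second
inequality is proved in Part D. \done

The ceiling \eqref{ceiling} involves only the stationary law of the input. It
bounds the height of any resonant-activation peak \cite{DG} in these systems.

The model of Ref.~\cite{VF} has $I=\mu+\Sigma y$, where $y$ is an
Ornstein-Uhlenbeck process with density $h(y)=e^{-y^2}/\sqrt\pi$, and
$\tau=\tau_s/\tau_m$ is the ratio of the synaptic and membrane time constants.
For $\mu>1+\delta$,
\begin{equation}
\eta\le\frac{\Sigma}{2\sqrt\pi}\,e^{-(\mu-1-\delta)^2/\Sigma^2},\qquad
R^\delta\le\mu+\eta .
\end{equation}
The error in Eq.~\eqref{robust} is therefore exponentially small in
$1/\Sigma^2$, uniformly in $\tau$. The total drop of $R^\delta$ is much larger,
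of order $\Sigma^2$ as $\Sigma\to0$, because the frozen rate
$1/\log[I/(I-1)]$ has a negative second derivative.

The ceiling holds for all $\mu$ and $\Sigma$, and it gives a comparison with
white noise. A white-noise current of amplitude $\sigma$ produces the rate
$1/T_w$, where \cite{Sie}
\begin{equation}
T_w=\int_{-\mu/\sigma}^{(1-\mu)/\sigma}\frac{2H(\xi)}{h(\xi)}\,d\xi,\qquad
H(\xi)=\int_{-\infty}^\xi h .
\end{equation}
Filtering that current with time constant $\tau_s$ gives
$\Sigma=\sigma/\sqrt\tau$. If $\tau\ge1$, convexity gives
$\av{v_+}\le\sigma\av{(y-\xi)_+}$ with $\xi=(x-\mu)/\sigma$. Direct
integration shows that
\begin{equation}
\frac{h(\xi)}{2H(\xi)}-\av{(y-\xi)_+}=\frac{1-H(\xi)}{H(\xi)}\,\av{(\xi-y)_+}>0 ,
\end{equation}
so $T_+>T_w$. Thus \textit{a synaptic filter with $\tau_s\ge\tau_m$ lowers the
LIF rate below its white-noise value for every $\mu$ and every $\sigma>0$},
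including in the fluctuation-driven regime.

In summary, for non-stalling oscillators and noise in detailed balance, one
positive measure carries the whole dependence of the rate on the correlation
time. The earlier results that we know of treat a limiting regime
\cite{BS,MP,GTNE}, a particular noise \cite{two}, or a particular model
\cite{VF}. Fast and slow expansions have also been proved for
Markov-modulated differential equations and their growth rates \cite{MSS}. The
closest monotonicity theorem that we know of concerns the principal eigenvalue
of a time-periodic parabolic operator as a function of frequency \cite{LLPZ}.

The idea of writing an effective coefficient as a Stieltjes transform, and of
bounding it by Pad\'e approximants, comes from the theory of composites
\cite{comp} and from the work of Avellaneda and Majda on effective diffusivity
\cite{AM}. In the latter, diffusion supplies the positive operator and
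incompressible transport the antisymmetric one. Our flow is compressible, and
the two roles are exchanged.

Two limitations should be stressed. Monotonicity refers to a fixed input
amplitude. Reference~\cite{VF} instead varies $\Sigma$ with $\tau$ so as to fix
the variance of the free voltage. Theorem~\ref{stall} holds at each point of
that path, but we claim no monotonicity along it. Also, for subthreshold mean
input we obtain bounds and not the shape of the curve, and we leave the
comparison with white noise open for $\tau_s<\tau_m$.

The method extends beyond one dimension when the noise changes only the local
speed of a process. Let $X_\theta$ be any measurable process, independent of a
jump noise in detailed balance, and let $\zeta$ be an exit time of $X$ with
finite mean. Let the internal clock run as
$d\theta/dt=v(X_\theta,y(t/\tau))$, with $v$ measurable and between two
positive constants. Given $X$, this is Eq.~\eqref{system} on $[0,\zeta]$, and
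Eq.~\eqref{Top} needs only measurability (Part A). Lemma~\ref{posreal} gives a
measure of mass at most $\zeta/c$, which we average over $X$. The mean exit
time is then a constant plus a positive superposition of the same kernels, so it
is nondecreasing in $\tau$. This covers diffusion with fluctuating mobility in
any geometry, and chains of irreversible reaction steps with dynamic disorder
\cite{Zw}.

\bigskip
\begin{center}\textbf{Supplemental Material}\end{center}

\textit{A. Dynkin's formula.} Let $y$ be a jump noise and let $v\ge c$ be
bounded and measurable. For $\pi$-almost every $y$, the functions $u$ and $Jp$
are absolutely continuous in $x$. Their suprema over $x$ are at most
$\int_0^1|g|\,dx$ and $\int_0^1|p|\,dx$, which belong to $L^2(\pi)$. The
successive states of the noise have law $\pi$ and are independent of the clock.

Between rings, $x(t)$ is obtained by inverting $\int dx/v$, so it is
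bi-Lipschitz. The chain rule therefore holds, and null sets of $x$ occupy zero
time. The sum of the jumps of $u$, or of $\Psi$, minus its compensator is a
martingale with integrable variation on bounded intervals. Stopping at the
passage time, which is at most $1/c$, gives Eq.~\eqref{Top}. Since
$\E|\Psi-x|$ stays bounded, dividing by $t\to\infty$ gives Eq.~\eqref{Rop}.

\medskip
\textit{B. Comparison and continuity.} Fix a noise path and a non-stalling
velocity. Equation~\eqref{system} has a unique solution, constructed arc by
arc.

Let $Z$ be absolutely continuous, with $Z(0)\le0$ and $dZ/dt\le v(Z,y)$. We
claim that $Z\le x$. Otherwise there is a time of equality followed by an
interval on which $Z>x$. Since $x$ increases strictly, both paths lie in the
same open arc just after that time, and Gronwall's inequality gives a
contradiction. In the same way $Z\ge x$ if $Z(0)\ge0$, $dZ/dt\ge v(Z,y)$, and
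$Z$ is absolutely continuous apart from isolated upward jumps.

Solutions thus keep their order, and they commute with integer shifts. For any
stationary input it follows that
$|\E x(t+t')-\E x(t)-\E x(t')|\le1$. Hence $R$ exists and
\begin{equation}
|\E x(t)-tR|\le1 . \label{window}
\end{equation}

\begin{lemma}\label{cont}
Let $v_n(x,t)\ge c$ and $v_\infty(x,t)\ge c$ be periodic in $x$, with the same
arcs. Let their sizes and arcwise Lipschitz constants be at most $L_n(t)$ and
$L_\infty(t)$, which are locally integrable. Suppose that
$\int_0^tL_n\to\int_0^tL_\infty$ and
$\int_0^tv_n(x,\cdot)\to\int_0^tv_\infty(x,\cdot)$ for all $t$ and all rational
$x$. Then the solutions starting at $0$ converge locally uniformly.
\end{lemma}

\textit{Proof.} The monotone functions $\int_0^tL_n$ converge locally
uniformly, so the solutions $x_n$ are equicontinuous. Any limit $x$ increases at
speed at least $c$. It therefore meets the ends of the arcs only finitely often
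in a bounded time interval.

Take a closed interval that contains none of these times. On it, approximate
$x$ within $\epsilon$ by a step function with rational values in the same arc.
Replacing $x_n$ by this function changes $\int v_n(x_n,t)\,dt$ by at most
$(\epsilon+o(1))\int L_n$. Letting $n\to\infty$ and then $\epsilon\to0$ shows
that $x$ solves the limiting equation on the interval. By continuity it solves
it throughout, and uniqueness completes the proof. \done

\medskip
\textit{C. General noise and the two limits.} For $\phi\in L^1(\pi)$ we have
$\E|\phi(y(t))-\phi(y(t'))|\to0$ as $|t-t'|\to0$. This follows from
stationarity and right-continuity for bounded continuous $\phi$, and by density
in general. We apply Lemma~\ref{cont} in three situations.

First, let $v_n=\min(v,n)$ and $y_n(t)=y(\mathcal N(nt)/n)$, where $\mathcal N$
is an independent unit Poisson process. Then $y_n$ is a jump noise with the
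self-adjoint operator $Q_n=n(1-e^{-Q/n})$. As $n\to\infty$, the limiting
velocity is the original one. Second, as $\tau\to\infty$, the limiting velocity
is $v(x,y(0))$. In both cases the continuity in $L^1$ shows that every sequence
has a subsequence along which the hypotheses of the lemma hold almost surely.
Third, as $\tau\to0$, they hold by Birkhoff's theorem, with limiting velocity
$\av{v(x,\cdot)}$.

In each case the passage times converge, and so do their means, since they are
at most $1/c$. The positions at time $t$ are dominated by time integrals of
variables with the law of $L$, so they are uniformly integrable. Their means
therefore converge, and by Eq.~\eqref{window} so do the rates. In particular
$(R,T)$ tends to $(R_f,T_f)$ as $\tau\to0$ and to $(R_s,T_s)$ as
$\tau\to\infty$.

Equations~\eqref{Top} and \eqref{Rop} apply to $(v_n,y_n)$. The measures given
by Lemma~\ref{posreal} have masses at most $1/c$ and $\av L$; the second bound
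follows from $S^{-1}\Pi v=1-1/(t_0v)$. Along a subsequence they converge weakly
on the compact space $[0,\infty]$, on which $\tau^2/(\tau^2+s^2)$ is
continuous. An atom at $\infty$ contributes nothing, and an atom at $0$
contributes a constant. This gives Eqs.~\eqref{Rlaw} and \eqref{Tlaw}, with the
constants and masses fixed by the two limits.

\medskip
\textit{D. The second inequality in Eq.~\eqref{robust}.} Write $R[v]$ for the
rate with velocity $v\ge c$. We first show that, under detailed balance,
\begin{equation}
R[v-\beta]\ge(1-\beta/c)\,R[v],\qquad0<\beta<c . \label{shift}
\end{equation}
By Part C it suffices to treat jump noise and bounded $v$. Put
$p_\pm=-(S\pm K/\tau)^{-1}\Pi v$. Since $K$ is antisymmetric,
$(p_\pm,Sp_\pm)=-(p_\pm,\Pi v)$, and Eq.~\eqref{Rop} gives
\begin{equation}
\big(1+p_\pm,\,v(1+p_\pm)\big)=R[v].
\end{equation}
Adding a constant to $v$ adds that constant to $S$ and leaves $\Pi v$
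unchanged. The derivative of $R$ in this direction is therefore
$(1+p_-,1+p_+)$, which is at most $R[v]/c$ by the Cauchy-Schwarz inequality.
Applied to $v-\beta$, this reads $-\partial_\beta\log R\le1/(c-\beta)$.
Integration gives Eq.~\eqref{shift}.

Now fix $0<\beta<\delta$. We track the missing current by a variable $A(t)$,
with $A(0)=0$ and $dA/dt=I_\delta-I-A$, which is reset to $0$ whenever it
reaches $\beta$. The number $N_A(t)$ of these resets satisfies
$\beta\,\E N_A(t)\le\eta t$. Put
\begin{equation}
U=V+A-\beta,\qquad Z=U+N+N_A+1 .
\end{equation}
Then $Z(0)>0$, $Z$ is continuous at spikes, and it jumps up by $1-\beta$ at
each reset of $A$. Between these times $dZ/dt=I_\delta-\beta-U$.

Since $U<1$ and $Z-U$ is an integer, $U$ is at most the fractional part of $Z$.
By Part B, $Z$ therefore stays above the solution with velocity
$I_\delta-\beta-x$. Using $Z\le N+N_A+2$ and Eq.~\eqref{shift} with
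$c=\delta$, we obtain
\begin{equation}
R\ge(1-\beta/\delta)\,R^\delta-\eta/\beta .
\end{equation}
If $\eta=0$, let $\beta\to0$. Otherwise take
$\beta=(\eta\delta/R^\delta)^{1/2}$. If this value is at least $\delta$, the
right side of Eq.~\eqref{robust} exceeds $R^\delta$ and there is nothing to
prove. \done

\end{document}
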